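# Sharp Gap Dependence for Combinatorial Bandits with Relative Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regret minimisation over subsets of $n$ items when each play returns only the first $m$ positions of a ranking drawn from the multinomial logit (MNL) model. Saha and Gopalan (2019) introduced two such problems, Winner-regret and Top-$k$-regret, and proved upper and lower bounds that agree on special families of instances. For each problem we give an explicit complexity term that lower bounds the coefficient of $\ln T$ in the regret on every instance. We also give an algorithm that attains this term in finite time, up to a universal factor and an additive term involving no gap. For Winner-regret, the coefficient falls from $\sum_i\Delta_i/(m\Delta_{\min}^2)$ to at most order $1/\Delta_{\min}+\frac1m\sum_i1/\Delta_i$. For Top-$k$-regret, our result covers every feedback length $m$, where the earlier one required full rankings. The same algorithms attain the minimax rate $\sqrt{nT/m}$ up to a logarithmic factor (for Top-$k$-regret, when $n\ge2k$).

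## 1 Introduction

Many systems that display several alternatives at once learn which of them a user prefers, but not what any of them is worth. Dueling bandits model this situation for pairs. Saha and Gopalan (2019) extended the model to subsets of up to $k$ items with top-$m$ rankings, and showed that rankings can reduce regret by a factor of $m$.

Let $1=\theta_1>\theta_2\ge\dots\ge\theta_n$ be the MNL weights and let $\Delta_i=1-\theta_i$. Their algorithm MaxMin-UCB has a Winner-regret bound of order $\frac{\sum_i\Delta_i}{m\Delta_2^2}\ln T$, plus a start-up cost that can exceed $n^2/\Delta_2^2$. Their lower bound is proved for instances in which all suboptimal items have the same weight. When the gaps differ, the upper bound can be worse than the $\sum_i\frac{\ln T}{\Delta_i}$ available from playing pairs alone (Saha and Gaillard, 2022). This leaves open what rankings and large subsets are worth on a given instance. Our contributions are as follows.

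**(1).** For Winner-regret, define
$$H_1=\frac{\theta_2}{\Delta_2}+\frac1m\sum_{i=2}^n\frac{\theta_i}{\Delta_i}.$$
We prove an $\Omega(H_1\ln T)$ lower bound on every instance, and give an algorithm with regret $O\big((H_1+\frac nk)\ln(nT))$ and no further start-up cost (Sec. 3). The table shows the order of the coefficient of $\ln T$ in the three upper bounds.

| Instance | MaxMin-UCB | Pairs only | This paper |
|---|---|---|---|
| $(1,1-\Delta,\frac12,\dots,\frac12)$ | $n/(m\Delta^2)$ | $1/\Delta+n$ | $1/\Delta+n/m$ |
| Half of the suboptimal items at $1-\Delta$, half at $\frac12$ | $n/(m\Delta^2)$ | $n/\Delta$ | $n/(m\Delta)$ |
| $(1,\frac1n,\dots,\frac1n)$ with $k=n$ | $n/m$ | $n$ | $1$ |

**(2).** For Top-$k$-regret, let $\pi$ be the probability that item $k$ appears in the feedback when the optimal set is played. Define
$$H_k=\frac{\theta_k}{k\pi}\sum_{i>k}\frac{\theta_i}{\theta_k-\theta_i}.$$
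For every $m$, we prove an $\Omega(H_k\ln T)$ lower bound on every instance, and give an algorithm with regret $O\big((H_k+\frac{n-k}{m\theta_k})\ln(nT)\big)$ (Sec. 4).

**(3).** Both algorithms have worst-case regret $O(\sqrt{nT\ln(nT)/m})$. We prove $\Omega(\sqrt{nT/m})$ lower bounds for both problems, assuming $n\ge2k$ in the second.

All hidden constants are universal. Related work is reviewed in Appendix A, and complete proofs are in Appendices B–D.

## 2 Preliminaries and Problem Statement

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\theta_S=\sum_{i\in S}\theta_i$. The relation $a\lesssim b$ means $a\le Cb$ for a universal constant $C$. Throughout, $1\le m<k\le n$ and $T\ge2$.

**Definition 1 (MNL model).** Each item $i$ has a weight $\theta_i>0$. A ranking of $S\subseteq[n]$ is generated by drawing its items without replacement, each draw being proportional to the weights of the remaining items.

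Rescaling the weights does not change the model, so we normalise $\max_i\theta_i=1$. In the analysis we label the items so that $1=\theta_1\ge\dots\ge\theta_n$. The learner does not know this order.

### 2.1 Feedback model

In round $t$ the learner plays a set $S_t$ of distinct items. It observes the first $\min(m,|S_t|-1)$ entries of a fresh ranking of $S_t$, and we call these items *listed*. Thus $m=1$ is winner feedback, and $m=k-1$ determines the full ranking. Let $\pi_i(S)$ be the probability that $i$ is listed when $S$ is played, so that $\pi=\pi_k([k])$.

### 2.2 Decisions and Regret

**(1). Winner-regret.** Any set with $1\le|S|\le k$ may be played, at cost $r^1(S)=\frac1{|S|}\sum_{i\in S}\Delta_i$. The regret is $R_T^1=\sum_{t\le T}r^1(S_t)$.

**(2). Top-$k$-regret.** Here $k<n$ and the set must have exactly $k$ items. Its cost is $r^k(S)=(\theta_{[k]}-\theta_S)/k$, and $R_T^k=\sum_{t\le T}r^k(S_t)$. We write $\Gamma_i=\max(\theta_k-\theta_i,0)$.

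Statements involving $H_1$ assume $\theta_1>\theta_2$, and those involving $H_k$ assume $\theta_k>\theta_{k+1}$.

## 3 Minimising Winner-regret

### 3.1 A lower bound for every instance

**Definition 2 (No-regret algorithm).** An algorithm, which may know $T$, is *No-regret* if its expected regret is $o(T^a)$ for every $a>0$ on every instance, including instances with ties.

**Theorem 3 (Winner-regret: Lower Bound).**

(i) On every instance, every No-regret algorithm satisfies
$$\liminf_{T\to\infty}\frac{\mathbf E[R_T^1]}{\ln T}\ge\max\Big\{\frac{\theta_2}{2\Delta_2},\ \frac1m\sum_{i\ge2}\frac{\theta_i}{\Delta_i}\Big\}\ge\frac{H_1}3.$$

(ii) If $T\ge n/m$, every algorithm has $\mathbf E[R_T^1]\ge\frac1{16}\sqrt{nT/m}$ on some instance.

**Proof sketch.** A change of measure shows that item $i$ must be listed, and not merely played, about $\theta_i\Delta_i^{-2}\ln T$ times. A round lists at most $m$ items, and they are on average no worse than the played set. Also, every round containing item 2 costs at least $\Delta_2/2$. See Appendix C.2. $\square$

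### 3.2 An algorithm with matching gap dependence

Our algorithm, *Count-Elim* (Appendix C.1), runs in phases and maintains a set of active items. It uses three ideas.

**(1). Random subsets.** Each round plays a uniformly random subset of the active items, as large as is allowed. All active items then face comparable opposition, so no reference item is needed.

**(2). Counts at every depth.** Let $Z_i^h$ be the number of rounds of the current phase in which $i$ was listed among the first $h$ positions. Given $\delta\in(0,1)$, put $L=\lceil\ln(2nmT^2/\delta)\rceil$. We say that $i$ *dominates* $j$ if
$$\sqrt{Z_i^h}-\sqrt{Z_j^h}>2\sqrt L\quad\text{for some observed depth }h.$$
A small depth yields few counts, while at a large depth both items may be counted whenever they are played. Testing all depths avoids having to know the right one.

**(3). Phases timed by the leader.** Phase $r$ ends when some item has been listed $2^rL$ times. Dominated items are then removed. Phases are therefore short when the best item meets weak competition.

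**Theorem 4 (Count-Elim: Regret Bound).** With probability at least $1-\delta$, for all $t\le T$,
$$R_t^1\lesssim\min\Big\{\Big(H_1+\frac nk\Big)L,\ \sqrt{\frac{ntL}m}\Big\}.$$
With $\delta=1/T$, the algorithm is No-regret, and the bound holds for $\mathbf E[R_t^1]$ with $\ln(nT)$ in place of $L$.

**Proof sketch.** Suppose that item $j$ meets a constant amount of opposition of its own strength. Then at some depth its expected count falls short of that of item 1 by order $\Delta_j2^rL$, so it is removed once $2^r\gtrsim\Delta_j^{-2}$. The supposition can fail only when most active items are very weak. In that case the active set shrinks fourfold, which outweighs the doubling of the target count. See Appendix C.3. $\square$

**Remark 1 (Comparison).** We have $H_1+\frac nk\le\frac{3(n-1)}{m\Delta_2}\le\frac{3\sum_i\Delta_i}{m\Delta_2^2}$. Hence our coefficient is never of larger order than that in Theorems 5 and 6 of Saha and Gopalan (2019). Their Theorem 3 states the lower bound $(n-1)\theta_2/\Delta_2$ for $m=1$ and every instance, but is proved for $\theta_2=\dots=\theta_n$. The first row of our table shows that it does not extend to all instances. Our Theorem 3 is a valid extension.

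**Remark 2 (The term $n/k$).** Theorems 3 and 4 agree up to a universal factor whenever $H_1\gtrsim n/k$. This holds, for example, if $\theta_2,\dots,\theta_n$ have mean $\gtrsim m/k$, or if $\Delta_2\le k/(2n)$. In general the extra term cannot be deleted. For $m=1$, Appendix C.2 also proves
$$\liminf_{T\to\infty}\frac{\mathbf E[R_T^1]}{\ln T}\ge\sum_{i\ge2}\frac{\Delta_i}{k\ln(1/\theta_i)}.\tag{1}$$
On $(1,k^{-2},\dots,k^{-2})$ this is of order $n/(k\ln k)$, while $H_1$ is of order $n/k^2$.

Larger subsets can thus help on a fixed instance even under winner feedback. On $(1,\frac1n,\dots,\frac1n)$ the optimal coefficient is $\Omega(n/\ln n)$ for $k=2$, and $O(1)$ for $k=n$.

## 4 Minimising Top-$k$-regret

### 4.1 A lower bound for every instance and feedback length

**Theorem 5 (Top-$k$-regret: Lower Bound).**

(i) On every instance, every No-regret algorithm satisfies $\liminf_{T\to\infty}\mathbf E[R_T^k]/\ln T\ge H_k/2$.

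(ii) If $n\ge2k$ and $T\ge n/m$, every algorithm has $\mathbf E[R_T^k]\ge\frac1{100}\sqrt{nT/m}$ on some instance.

**Proof sketch.** Again each suboptimal item must be listed often. The learner can make such items more visible by leaving out heavy ones. A coupling with the optimal set shows that it pays proportionally for the visibility it gains. See Appendix D.1. $\square$

### 4.2 An algorithm with matching gap dependence

**Main idea.** *Count-AR* (Appendix D.2) uses the same domination test both to accept and to reject items. Accepted items are always played, and the remaining places are filled uniformly at random from the active items.

**Theorem 6 (Count-AR: Regret Bound).** With probability at least $1-\delta$, for all $t\le T$,
$$R_t^k\lesssim\min\Big\{\Big(H_k+\frac{n-k}{m\theta_k}\Big)L,\ \sqrt{\frac{(n-k)tL}m}\Big\}.$$
With $\delta=1/T$, the algorithm is No-regret, and the bound holds for $\mathbf E[R_t^k]$ with $\ln(nT)$ in place of $L$.

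**Proof sketch.** After a constant number of phases, each phase either rejects two thirds of the active suboptimal items or confines the active weights to a short interval around $\theta_k$. Once they are within a factor two of $\theta_k$, every played set behaves like the optimal set up to constants. From then on the learning rate is governed by $\pi$. See Appendix D.3. $\square$

**Remark 3 (Tightness).** Lemma 8 gives $\frac{m\theta_k}{2k}\le\pi\le\frac mk$. Consequently
$$H_k+\frac{n-k}{m\theta_k}\le\min\Big\{\frac3m\sum_{i>k}\frac1{\Gamma_i},\ \Big(1+\frac1{\theta_n^2}\Big)H_k\Big\}.$$
So Theorems 5 and 6 agree whenever the weights are bounded below by a constant. For arbitrary weights, they agree once the gaps are small enough that $H_k\ge\frac{n-k}{m\theta_k}$.

**Remark 4 (Comparison).** Theorems 8 and 9 of Saha and Gopalan (2019) treat full rankings. Their coefficient is at least of order $\frac1k\sum_{i>k}1/\Gamma_i$, and they have an additional gap-dependent start-up cost. By Remark 3, our coefficient is never of larger order, and it can be much smaller.

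For example, take $m=k-1\ge2$, $\theta_2=\dots=\theta_k=\tau\le\frac12$, and $\theta_i=\tau-\Gamma$ for $i>k$, where $\Gamma\le\tau^3$. Then $\pi\ge\frac12$, and our coefficient is of order $\tau^2\frac{n-k}{k\Gamma}$, smaller by a factor $\tau^2$. The example also shows that their Theorem 7, which would give $\tau\frac{n-k}{k\Gamma}$ here, does not hold on every instance.

**Remark 5 (Unknown horizon).** Restart either algorithm with horizons $T_j=(2n)^{2^j}$ and $\delta=1/T_j$. The corresponding values of $L$ grow geometrically, and the last is $O(\ln(nT))$. All the expected regret bounds therefore hold without knowledge of $T$.

## 5 Conclusion and Future Work

For both objectives, we have determined how the optimal regret depends on the gaps, up to universal factors. The algorithms use $O(nm)$ counters and $O(\log T)$ phases. We have not determined the optimal gap-free term for instances with very small weights, and a factor $\sqrt{\ln(nT)}$ remains in the minimax rates. The constants in our upper bounds are large and unoptimised, and we make no empirical claims.

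# Supplementary Material

## A Related Works

The closest work is Saha and Gopalan (2019), from which both problems are taken. For pairs, regret of order $\sum_i\Delta_i^{-1}\ln T$ is due to Komiyama et al. (2015) and Saha and Gaillard (2022). Akash et al. (2026) obtain this rate for multisets under a pairwise-based winner model. Agarwal et al. (2020) prove logarithmic regret from winner feedback in a class of choice models containing MNL. None of these four papers uses rankings.

For the top-$k$ objective, Saha and Gaillard (2025) prove $O(\theta_{\max}^{3/2}\sqrt{nT\log T})$ regret from winner feedback when every set also contains a no-choice item of weight one. Our model has no such item. Cesa-Bianchi and Papini (2026) show that with adversarial weights, winner feedback alone forces linear regret.

General theory (Graves and Lai, 1997; Combes et al., 2017) describes the optimal asymptotic coefficient, under regularity conditions, by an optimisation problem with one variable per action. Here the actions are subsets. Our bounds are explicit, and our upper bounds hold in finite time.

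In pure exploration, Chen et al. (2018) and Saha and Gopalan (2020) observed that light items are cheap to rule out with large subsets. The latter prove a sample complexity lower bound containing $\frac1m\sum_i\theta_i/\Delta_i^2$, using the same one-item perturbations as we do.

Several of our ingredients are standard:

- phased elimination (Even-Dar et al., 2006) and accept/reject rules (Bubeck et al., 2013);
- comparison against random active opponents (Yue and Joachims, 2011; Lattimore et al., 2018);
- counting ranks on random subsets (Chen et al., 2022);
- block constructions for minimax lower bounds (Lattimore et al., 2018).

What we add is the test over all depths, its analysis for arbitrary weights (Lemmas 11, 13 and 14), and the comparison of information with regret in Lemma 12.

## B Properties of the MNL model

We use the classical representation by exponential clocks. Give item $i$ an independent clock $X_i\sim\mathrm{Exp}(\theta_i)$, where $\theta_i$ is the rate, and rank the items by increasing clock value. This generates the MNL ranking. Conditionally on the ranking, the spacings between successive clocks are independent exponentials, each with rate equal to the total weight still remaining.

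**Lemma 7.** Fix a set $O$, a depth $1\le h\le|O|$, and a ranking of $O$. Let $\gamma(x)$ be the probability, conditional on this ranking, that an additional item of weight $x$ is among the first $h$. Put $V=\sum_{a\in O}\min(1,\theta_a/x)$. Then for $y\ge x$,
$$\frac{hx}{hx+\theta_O}\le\gamma(x)\le\frac h{1+V},\qquad \gamma(y)-\gamma(x)\ge(y-x)\frac{h(1-\gamma(x))}{hy+\theta_O}.$$

*Proof.* Let $W_l$ be the total weight in positions $l,l+1,\dots$ of the ranking of $O$. Then $1-\gamma(x)=\prod_{l\le h}(1+x/W_l)^{-1}$. So the odds $o(x)=\gamma(x)/(1-\gamma(x))$ form a polynomial with nonnegative coefficients, no constant term, and linear coefficient at least $h/\theta_O$. This gives the lower bound on $\gamma$.

It also gives $o(x)\le\frac xy\,o(y)$. Hence
$$\gamma(y)-\gamma(x)=(1-\gamma(x))(1-\gamma(y))(o(y)-o(x))\ge\Big(1-\frac xy\Big)\gamma(y)(1-\gamma(x)).$$
Inserting the lower bound on $\gamma(y)$ proves the last claim.

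The upper bound on $\gamma$ is trivial if $V\le h-1$. Otherwise $W_l\ge x(V-l+1)>0$ for $l\le h$, so
$$1-\gamma(x)\ge\prod_{l\le h}\frac{V-l+1}{V-l+2}=1-\frac h{1+V}.\qquad\square$$

A *design* $(A,B,s)$ consists of disjoint sets $A,B$ with $N=|B|\ge2$, and an integer $1\le s\le N$. It plays $A$ together with a uniformly random $s$-subset of $B$.

Given that $j\in B$ is played, its set of opponents $O_j$ consists of $A$ and a uniform $(s-1)$-subset of $B\setminus\{j\}$. For $1\le h\le|A|+s-1$, define
$$g_j^h=\Pr(j\text{ is among the first }h\mid j\text{ is played}),$$
$$\mu_j=\mathbf E[\theta_{O_j}],\qquad\nu_j=\mathbf E\sum_{a\in O_j}\min(1,\theta_a/\theta_j).$$
Since all weights are at most one, $\nu_j\ge\mu_j$.

Suppose $i,j\in B$ and $\theta_i\ge\theta_j$. Replacing $i$ by $j$ in $O_j$, when $i$ is present, produces a set distributed as $O_i$ and can only slow a clock. So if $Y$ is the $h$-th smallest clock in $O_j$,
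$$g_j^h=\mathbf E[1-e^{-\theta_jY}],\qquad g_i^h\ge\mathbf E[1-e^{-\theta_iY}].\tag{2}$$

**Lemma 8.** In any design:

(a) $\dfrac{h\theta_j}{h\theta_j+\mu_j}\le g_j^h\le\dfrac{6h}{\nu_j}$.

(b) If $h\le\lceil\nu_j/4\rceil$, then $1-g_j^h\ge\Big(\dfrac{\nu_j}{4+2\nu_j}\Big)^2$.

(c) If $\theta_i\ge\theta_j$, then $g_i^h-g_j^h\ge(\theta_i-\theta_j)\dfrac{h(1-g_j^h)^2}{h+\mu_j}\ge0$.

*Proof.* Apply Lemma 7 with $O=O_j$ and $x=\theta_j$, and average over $O_j$ and its ranking. Jensen's inequality gives the lower bound in (a).

Write $\nu=\nu_j=\mathbf E[V]$. The variable $V$ is a sum of $[0,1]$-valued variables with nonpositive pairwise covariances, so $\mathrm{Var}(V)\le\nu$. Cantelli's inequality gives $\Pr(V<\nu/2)\le4/(4+\nu)$. Therefore $g_j^h\le\mathbf E\frac h{1+V}\le\frac{4h}\nu+\frac{2h}\nu$, which completes (a).

For (b), we have $h\le1+\nu/4$. On the event $V\ge\nu/2$ this gives $1-\frac h{1+V}\ge\frac\nu{4+2\nu}$. That event has probability at least $\frac\nu{4+\nu}$.

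For (c), combine (2) with Lemma 7 and $\theta_i\le1$. Then use Cauchy–Schwarz:
$$\mathbf E\frac{1-\gamma(\theta_j)}{h+\theta_{O_j}}\ge\mathbf E\frac{(1-\gamma(\theta_j))^2}{h+\theta_{O_j}}\ge\frac{(1-g_j^h)^2}{h+\mu_j}.\qquad\square$$

Applied to the design $(\emptyset,S,|S|)$, part (c) shows that $\pi_i(S)\ge\pi_j(S)$ whenever $i,j\in S$ and $\theta_i\ge\theta_j$. In particular, a lightest item of a $k$-set is listed with probability at most $m/k$.

Each phase of either algorithm repeats one design. After $\ell$ rounds of a phase, put $Q_i^h=\ell\frac sNg_i^h$.

**Lemma 9.** There is an event $\mathcal E$ of probability at least $1-\delta$ on which $\big|\sqrt{Z_i^h}-\sqrt{Q_i^h}\big|\le\sqrt L$ at all times, for all active $i$ and all observed depths $h$. On $\mathcal E$:

- **(D1)** If $i$ dominates $j$, then $\theta_i>\theta_j$.
- **(D2)** If $\sqrt{Q_i^h}-\sqrt{Q_j^h}>4\sqrt L$ for some observed depth $h$, then $i$ dominates $j$.

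*Proof.* A binomial variable $Z$ with mean $Q$ satisfies $\mathbf E[\lambda^Z]\le e^{(\lambda-1)Q}$. For $z>0$, take $\lambda=\sqrt{z/Q}$ in Markov's inequality and use $\ln\lambda\ge1-1/\lambda$. This bounds $\Pr(Z\ge z)$ for $z>Q$, and $\Pr(Z\le z)$ for $z<Q$, by $e^{-(\sqrt z-\sqrt Q)^2}$. Hence $\Pr(|\sqrt Z-\sqrt Q|>\sqrt L)\le2e^{-L}$.

Condition on the history before a phase, and extend the phase to $T$ independent rounds of its design. After any fixed number of these rounds, $Z_i^h$ is binomial with mean $Q_i^h$. A union bound over at most $T$ phases, $T$ lengths, $n$ items and $m$ depths gives $\mathcal E$.

Both consequences follow from the triangle inequality, together with Lemma 8(c) for (D1). $\square$

Let $\mathrm{KL}_S(\theta,\theta')$ be the Kullback–Leibler divergence between the feedback distributions of $S$ under two weight vectors.

**Lemma 10.** If $\theta'$ is obtained from $\theta$ by raising $\theta_i$ to $y$, then
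$$\mathrm{KL}_S(\theta,\theta')\le\pi_i(S)\frac{(y-\theta_i)^2}{\theta_iy}.$$

*Proof.* Put $D=y-\theta_i$. A draw from a remaining set that does not contain $i$ has divergence zero. If the remaining set contains $i$ and has total weight $W$, the divergence is
$$\ln\Big(1+\frac DW\Big)-\frac{\theta_i}W\ln\frac y{\theta_i}\le\frac DW-\frac{\theta_iD}{Wy}=\frac{\theta_i}W\cdot\frac{D^2}{\theta_iy}.$$
Here $\theta_i/W$ is the conditional probability of drawing $i$. Summing over the observed draws by the chain rule proves the claim. $\square$

## C Supplementary for Section 3

### C.1 Algorithm pseudocode for Winner-regret

**Algorithm 1 (Count-Elim).** Start with $B=[n]$. For $r=1,2,\dots$, while $|B|\ge2$:

1. Reset the counts and put $s=\min(k,|B|)$.
2. Play independent uniform $s$-subsets of $B$ until some item has been listed $2^rL$ times.
3. Remove every item of $B$ that is dominated by an item of $B$.

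When one item remains, play it alone. If $B$ becomes empty, which does not happen on $\mathcal E$, play arbitrarily. Stop after $T$ rounds.

### C.2 Proof of Theorem 3 and of (1)

Let $T_S$ be the number of plays of $S$. We use the following inequality of Garivier et al. (2019). For every $[0,1]$-valued function $F$ of the history,
$$\sum_S\mathbf E_\theta[T_S]\,\mathrm{KL}_S(\theta,\theta')\ge\mathrm{kl}(\mathbf E_\theta F,\mathbf E_{\theta'}F).$$
Here $\mathrm{kl}$ is the Bernoulli divergence, which satisfies $\mathrm{kl}(p,q)\ge p\ln(1/q)-\ln2$.

Suppose $S^*$ is uniquely optimal under $\theta$ and is suboptimal under $\theta'$. Take $F=T_{S^*}/T$. A No-regret algorithm has $\mathbf E_\theta F\to1$ and $\mathbf E_{\theta'}F=o(T^{a-1})$ for every $a>0$. Thus
$$\liminf_{T\to\infty}\frac1{\ln T}\sum_S\mathbf E_\theta[T_S]\,\mathrm{KL}_S(\theta,\theta')\ge1.\tag{3}$$

Let $\kappa=1$ for Winner-regret and $\kappa=k$ for Top-$k$-regret. Let $\Lambda_i$ be the number of rounds in which $i$ is listed. For $i>\kappa$, raise $\theta_i$ to some $y>\theta_\kappa$, apply (3) and Lemma 10, and let $y\downarrow\theta_\kappa$. This gives
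$$\liminf_{T\to\infty}\frac{\mathbf E[\Lambda_i]}{\ln T}\ge\frac{\theta_i\theta_\kappa}{(\theta_\kappa-\theta_i)^2}.\tag{4}$$

**Part (i).** Within a set $S$, the numbers $\pi_i(S)$ and $\Delta_i$ are oppositely ordered, and $\sum_i\pi_i(S)\le m$. Chebyshev's sum inequality gives $\sum_{i\in S}\Delta_i\pi_i(S)\le m\,r^1(S)$. Hence $\mathbf E[R_T^1]\ge\frac1m\sum_i\Delta_i\mathbf E[\Lambda_i]$.

If $2\in S$, at least half of the items of $S$ are suboptimal. Hence also $\mathbf E[R_T^1]\ge\frac{\Delta_2}2\mathbf E[\Lambda_2]$. Applying (4) to these two inequalities proves (i).

**Inequality (1).** For $m=1$, raising $\theta_i$ to $y$ lowers the probability of any outcome by a factor of at most $y/\theta_i$. So $\mathrm{KL}_S\le\mathbf 1(i\in S)\ln(y/\theta_i)$. By (3), with $y\downarrow1$, item $i$ is played at least $(1-o(1))\ln T/\ln(1/\theta_i)$ times in expectation. Now use $r^1(S)\ge\frac1k\sum_{i\in S}\Delta_i$.

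**Part (ii).** Put $\epsilon=\frac14\sqrt{n/(mT)}$. Let instance $0$ have all weights equal to $1-\epsilon$, and let instance $i$ raise the weight of item $i$ to $1$. By Lemma 10 and the chain rule, the laws $P_i$ of the histories satisfy $\sum_i\mathrm{KL}(P_0,P_i)\le2\epsilon^2mT$.

The variables $F_i=\frac1T\sum_t\mathbf 1(i\in S_t)/|S_t|$ lie in $[0,1]$ and sum to one. By the inequalities of Pinsker and Jensen,
$$\frac1n\sum_i\mathbf E_i[F_i]\le\frac1n+\epsilon\sqrt{\frac{mT}n}\le\frac34.$$
The regret on instance $i$ is $\epsilon T(1-F_i)$. So for some $i$ its expectation is at least $\epsilon T/4$. $\square$

### C.3 Proof of Theorem 4

Work on $\mathcal E$. By (D1), item 1 is never removed. In phase $r$, let $B$ be the active set and $N=N_r=|B|$. Write
$$m'=\min(m,s-1),\qquad\mu=\mu_1=\nu_1=\frac{(s-1)(\theta_B-1)}{N-1},\qquad M_r=\frac Ns+\frac{\theta_B}m.$$
Since $N/s=\max(1,N/k)$, the sequence $M_r$ is nonincreasing.

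**Length of a phase.** Throughout phase $r$ we have $Z_1^{m'}\le2^rL$, so $Q_1^{m'}\le2^{r+2}L$. Lemma 8(a) gives
$$\frac N{s\,g_1^{m'}}\le\frac Ns\Big(1+\frac\mu{m'}\Big)\le2M_r.$$
The last step uses $N\mu/s\le\theta_B$ when $m'=m$, and $\mu\le m'$ when $m'=s-1$. Hence phase $r$, whether completed or not, has length
$$\ell_r\le2^{r+3}LM_r.\tag{5}$$

At the end of a completed phase $r\ge2$, some item $i$ has $Z_i^{m'}=2^rL$. Therefore
$$Q_1^{m'}\ge Q_i^{m'}\ge(2^{r/2}-1)^2L\ge2^{r-2}L.\tag{6}$$

**Lemma 11.** There is a universal constant $C_0$ with the following property. Put $\epsilon_r=C_02^{-r/2}$. A completed phase $r\ge2$ removes every item $j$ with $\nu_j\ge\frac1{32}$ and $\Delta_j\ge\epsilon_r$.

*Proof.* Take $h=\min(m',\lceil\nu_j/4\rceil)$. Lemma 8(b) gives $1-g_j^h\ge130^{-2}$. Lemma 8(a) gives
$$g_1^{m'}\le\min\Big(1,\frac{6m'}\mu\Big)\le\frac{8m'}{2m'+\mu}.$$
If $h=m'$, then $\mu_j\le\mu+1$ implies $\frac h{h+\mu_j}\ge\frac{m'}{2m'+\mu}$. Otherwise $h\ge\nu_j/4\ge\mu_j/4$, so $\frac h{h+\mu_j}\ge\frac15$. In both cases $\frac h{h+\mu_j}\ge g_1^{m'}/8$.

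By Lemma 8(c), $g_1^h-g_j^h\ge c\,\Delta_j\,g_1^{m'}$ with $c=130^{-4}/8$. Using $Q_j^h\le Q_1^h\le Q_1^{m'}$ and (6), we get
$$\sqrt{Q_1^h}-\sqrt{Q_j^h}\ge\frac{Q_1^h-Q_j^h}{2\sqrt{Q_1^{m'}}}\ge\frac c4\,\Delta_j\,2^{r/2}\sqrt L.$$
Take $C_0=17/c$ and apply (D2). $\square$

Let $r_0$ be the least $r\ge2$ with $\epsilon_r\le\frac12$. This is a universal constant. Call a phase *sparse* if $\mu<\frac1{32}$ and $N>16k$. Let $r_1$ be the first non-sparse phase with index at least $r_0$, and put $r_1=\infty$ if there is none.

**Phases up to $r_1$.** Consider a completed sparse phase $r\ge r_0$. Sort $B$ by label, and let $j$ be in position $\rho>N/4$. Then $\rho-1\ge N/8$, so
$$\nu_j\ge\frac{\rho-1}{N-1}\ge\frac18,\qquad\frac1{32}>\mu\ge\frac{(\rho-1)\theta_j}{N-1}\ge\frac{\theta_j}8.$$
Thus $\Delta_j>\frac34$, and $j$ is removed by Lemma 11. It follows that $N_{r+1}\le N_r/4$.

In a sparse phase we also have $\theta_B=1+\mu\frac{N-1}{k-1}\le N/k$, so $M_r\le2N_r/k$. Hence for $r_0<r\le r_1$,
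$$M_r\le M_{r-1}\le8\cdot4^{r_0-r}\,\frac nk.$$
For $r\le r_0$ we use $M_r\le M_1$. Each round costs at most one, so (5) bounds the regret of these phases by
$$\sum_{r\le r_1}\ell_r\lesssim L\Big(\frac nk+\frac{\theta_{[n]}}m\Big)\lesssim L\min\Big\{\frac nk+H_1,\ \frac nm\Big\}.\tag{7}$$

**Phases after $r_1$.** In a non-sparse phase, every active $j\ne1$ has $\nu_j\ge\frac1{32}$. Indeed, either $\nu_j\ge\mu_j\ge\mu\ge\frac1{32}$, or $N\le16k$ and
$$\nu_j\ge\Pr(1\in O_j)=\frac{s-1}{N-1}\ge\frac1{32}.$$
So after phase $r_1$ all active weights exceed $\frac12$, and every later phase is non-sparse. By Lemma 11, every item active in a phase $r>r_1$ has $\Delta_j<\epsilon_{r-1}\le\frac12$.

We have $M_r\le1+4(N_r-1)/m$ and $2^r\epsilon_{r-1}=2C_0^2/\epsilon_{r-1}$. By (5), the regret of such a phase is at most
$$\epsilon_{r-1}\ell_r\lesssim\frac L{\epsilon_{r-1}}\Big(1+\frac1m\#\{j\ge2:\Delta_j<\epsilon_{r-1}\}\Big).\tag{8}$$
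The phase takes place only if $\Delta_2<\epsilon_{r-1}$. Any geometric sequence $(\epsilon_r)$ with ratio $2^{-1/2}$ satisfies
$$\sum_{r:\,\epsilon_r>x}\frac1{\epsilon_r}\le\frac4x.\tag{9}$$
Summing (8) therefore gives at most a constant times
$$L\Big(\frac{\mathbf 1(\Delta_2<1/2)}{\Delta_2}+\frac1m\sum_{j\ge2:\,\Delta_j<1/2}\frac1{\Delta_j}\Big)\le2LH_1.$$
Together with (7), this proves the instance-dependent bound.

**Remaining claims.** The following argument allows ties. Fix $\eta\in(0,1]$. By (7)–(9), the phases with $r\le r_1$ or $\epsilon_{r-1}>\eta$ cost $\lesssim nL/(m\eta)$ in total. In all other phases, every active item has gap below $\eta$.

Taking $\eta=\sqrt{nL/(mt)}$ proves the square-root bound. If this value exceeds one, use $R_t^1\le t$ instead. Taking $\eta$ to be the smallest positive gap gives regret $O(L)$ on each fixed instance.

Finally, for $\delta=1/T$ we have $L\lesssim\ln(nT)$, and the complement of $\mathcal E$ contributes at most one to the expected regret. $\square$

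## D Supplementary for Section 4

### D.1 Proof of Theorem 5

**Lemma 12.** Every set $S$ of size $k$ satisfies $\sum_{i\in S}\Gamma_i\,\pi_i(S)\le2k\pi\,r^k(S)$.

*Proof.* Write $\pi_j=\pi_j([k])$. We first show that
$$\pi_j/\theta_j\le\pi/\theta_k\quad\text{for all }j\le k.\tag{10}$$
Let $Y$ be the $m$-th smallest clock in $[k]$, and let $Y_j$ be the $m$-th smallest in $[k]\setminus\{j\}$. Then
$$\pi_j=\mathbf E[1-e^{-\theta_jY_j}]=\theta_j\,\mathbf E\min(X_j,Y_j)=\theta_j\,\mathbf E\min(X_j,Y).$$
For $j<k$, condition on the unordered pair $\{X_j,X_k\}$ and on all other clocks. This determines $Y$. Since $\theta_j\ge\theta_k$, the clock $X_j$ is the smaller of the pair with conditional probability at least $\frac12$. So $\mathbf E\min(X_j,Y)\le\mathbf E\min(X_k,Y)$, which is (10).

Now choose a bijection $\phi:[k]\to S$ that fixes $S\cap[k]$. Then $\theta_j-\theta_{\phi(j)}\ge\Gamma_{\phi(j)}\ge0$ for all $j$. Put $D=\sum_j(\theta_j-\theta_{\phi(j)})=k\,r^k(S)$.

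Realise the clocks of $[k]$ as $X_j=\min(X_j',X_j'')$, using independent exponentials of rates $\theta_{\phi(j)}$ and $\theta_j-\theta_{\phi(j)}$. A clock of rate zero is infinite. The clocks $X_j'$ generate the ranking of $S$. The event $\{X_j=X_j'\}$ has probability $\theta_{\phi(j)}/\theta_j$ and is independent of $(X_1,\dots,X_k)$.

Let $J$ and $J'$ index the $m$ smallest values of $X$ and $X'$ respectively, and put $G=\{j\in J:X_j=X_j'\}$. Since $X'\ge X$ coordinatewise, $G\subseteq J'$. In particular, $|J'\setminus G|=|J\setminus G|$. Using $\Gamma_i\le\theta_k$,
$$\sum_{i\in S}\Gamma_i\pi_i(S)=\mathbf E\sum_{j\in J'}\Gamma_{\phi(j)}\le\sum_j\pi_j\frac{\theta_{\phi(j)}}{\theta_j}\Gamma_{\phi(j)}+\theta_k\sum_j\pi_j\frac{\theta_j-\theta_{\phi(j)}}{\theta_j}.$$
Whenever $\Gamma_{\phi(j)}>0$ we have $\theta_{\phi(j)}\le\theta_k$. So by (10), each of the two terms is at most $\pi D$. $\square$

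**Part (i).** Lemma 12 gives $\mathbf E[R_T^k]\ge\frac1{2k\pi}\sum_{i>k}\Gamma_i\mathbf E[\Lambda_i]$. Apply (4) with $\kappa=k$.

**Part (ii).** Form $k$ disjoint blocks of size $q=\lfloor n/k\rfloor\ge2$, and put $\epsilon=\frac14\sqrt{kq/(mT)}$. Independently in each block $b$, give weight $1$ to a uniformly chosen item $v_b$. All other items have weight $1-\epsilon$.

Let $P_b$ be the total number of plays of items of block $b$, and let $P_b^*$ be the number of plays of $v_b$. We have $kR_T^k/\epsilon=\sum_b(T-P_b^*)$ and $\sum_bP_b\le kT$. Hence
$$\frac{2kR_T^k}\epsilon\ge\sum_b\big[(T-P_b^*)+(P_b-P_b^*)\big],$$
and each bracket is nonnegative.

Let $\hat v_b$ be the most frequent item among the first $\min(T,P_b)$ plays in block $b$. Use a fixed order for plays within a round and for ties. If $\hat v_b\ne v_b$, then $v_b$ accounts for at most half of these plays, so the $b$-th bracket is at least $T/2$.

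Fix the choices in the other blocks. Stop the history just before the feedback of the round in which block $b$ reaches $T$ plays, or at the horizon if it never does. The stopped history determines $\hat v_b$, and its completed rounds contain fewer than $T$ plays in block $b$.

Consider the reference instance in which every item of block $b$ has weight $1-\epsilon$. There, each such item is listed with probability at most $m/k$ when played. By Lemma 10, the divergences of the stopped history from this reference to the $q$ choices of $v_b$ sum to at most $2\epsilon^2mT/k$. The inequalities of Pinsker and Jensen give
$$\Pr(\hat v_b=v_b)\le\frac1q+\epsilon\sqrt{\frac{mT}{kq}}\le\frac34.$$
So the regret averaged over the instances is at least $\epsilon T/16$. Since $kq\ge n/2$, this is at least $\frac1{100}\sqrt{nT/m}$. $\square$

### D.2 Algorithm pseudocode for Top-$k$-regret

**Algorithm 2 (Count-AR).** Start with $A=\emptyset$ and $B=[n]$. Write $s=k-|A|$ and $N=|B|$. For $r=1,2,\dots$, while $0<s<N$:

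1. Reset the counts and put $u_r=2^rLk/m$.
2. Play the design $(A,B,s)$ for $\lceil u_rN/s\rceil$ rounds.
3. Move from $B$ to $A$ every item that dominates at least $N-s$ items of $B$. Simultaneously, discard every item dominated by at least $s$ items of $B$.

Afterwards play $A$ if $s=0$, and $A\cup B$ if $s=N$. If step 3 is contradictory or leaves no feasible set, which does not happen on $\mathcal E$, play arbitrarily. Stop after $T$ rounds.

### D.3 Proof of Theorem 6

Work on $\mathcal E$. Call an active item *good* if it lies in $[k]$, and *bad* otherwise.

The invariant $A\subseteq[k]\subseteq A\cup B$ holds throughout. Indeed, it implies that $B$ has $s$ good items and $d=N-s$ bad items. By (D1), a bad item dominates at most $d-1$ items, and a good item is dominated by at most $s-1$. So step 3 preserves the invariant.

Let $d_r$ be the number of bad items in phase $r$, and let $w_r$ be the difference between the largest and smallest active weights. Both are nonincreasing in $r$. A round costs at most $\min(s,d_r)w_r/k$, and $\min(s,d_r)\le2sd_r/N$. Therefore
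$$\text{regret of phase }r\ \le\ \frac{4u_rd_rw_r}k.\tag{11}$$
By (D2), item $i$ dominates item $j$ at the end of phase $r$ if, for some $h\le m$,
$$\sqrt{g_i^h}-\sqrt{g_j^h}>4\sqrt{L/u_r}.\tag{12}$$

Call a completed phase *$\epsilon$-resolving* if every good $i$ dominates every bad $j$ with $\theta_i-\theta_j\ge\epsilon$. Such a phase discards all bad items with $\Gamma_j\ge\epsilon$ and accepts all good items with $\theta_i\ge\theta_k+\epsilon$. So every item that remains active satisfies $|\theta_i-\theta_k|<\epsilon$.

**Lemma 13.** There are universal constants $r_0$ and $C_1$ with the following property. Put $\epsilon_r=C_12^{-r/2}$. Every completed phase $r\ge r_0$ is $\epsilon_r$-resolving or has $d_{r+1}\le d_r/3$.

*Proof.* Sort $B$ by label. Let $a$ be the item in position $s+1$, which is the best bad item. Let $b$ be the item in position $\rho=\max(s,\lfloor N/4\rfloor)+1$. Then $b$ is bad and $\rho-1\ge N/8$, so
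$$\nu_b\ge|A|+\frac{s-1}8\ge\frac{k-1}8.$$
Take $h=\lceil m/32\rceil\le\lceil\nu_b/4\rceil$, and omit the superscript $h$. Put $\beta=\frac12\cdot34^{-2}$. Parts (a) and (b) of Lemma 8 give $g_b\le96h/k$ and $1-g_b\ge2\beta$.

Suppose that two active items satisfy $g_j\le97h/k$ and $g_i-g_j\ge xh/k$, where $x\in[0,1]$. Then
$$\sqrt{g_i}-\sqrt{g_j}\ge(\sqrt{97+x}-\sqrt{97})\sqrt{h/k}\ge\frac x{120}\sqrt{m/k}.$$
By (12), $i$ dominates $j$ provided $x2^{r/2}>480$. We apply this in two cases.

*Case 1: $g_a>g_b+\beta h/k$.* Then $a\ne b$, so $s<\lfloor N/4\rfloor$. By monotonicity of $g$, we may take $x=\beta$ for every good $i$ and every $j$ in position $\rho$ or later. Choose $r_0$ with $\beta2^{r_0/2}>480$. All such $j$ are then discarded, so $d_{r+1}\le N/4\le d_r/3$.

*Case 2: $g_a\le g_b+\beta h/k$.* Every bad $j$ has $g_j\le g_a\le97h/k$ and $1-g_j\ge\beta$. Since $h+\mu_j\le2k$, Lemma 8(c) lets us take $x=\beta^2(\theta_i-\theta_j)/2$ for every good $i$. So the phase is $\epsilon_r$-resolving with $C_1=1000/\beta^2$. $\square$

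**Lemma 14.** There is a universal constant $C_2$ with the following property. Put $\epsilon_r'=C_2\theta_k\sqrt{L/(\pi u_r)}$. If all active weights in a completed phase $r$ lie in $[\theta_k/2,2\theta_k]$, then the phase is $\epsilon_r'$-resolving.

*Proof.* **Choice of depth.** Let $p_h$ be the probability that item $k$ is among the first $h$ in a ranking of $[k]$, so that $p_m=\pi$. Item $k$ is a lightest item of $[k]$, so each of the first $m$ draws selects it with conditional probability at most $\frac12$. Thus $p_1\le\frac12$, and $1-p_{h+1}\ge(1-p_h)/2$ for $h<m$.

Let $h\le m$ be the largest depth with $p_h\le\frac34$, and put $p=p_h$. Either $h=m$ or $p>\frac12$. In both cases $p\ge\pi/2$.

**An estimate for the optimal set.** Let $U$ be $\theta_k$ times the $h$-th smallest clock in $[k-1]$, so that $p=\mathbf E[1-e^{-U}]$. From $\frac14\le\mathbf E[e^{-U}]\le\Pr(U\le3)+e^{-3}$ we get $\Pr(U\le3)\ge\frac15$.

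Next we claim that $\Pr(U\le4\mid U>1)\ge\Pr(U\le3)$. Condition on the history up to time $1/\theta_k$, and suppose that $l<h$ clocks have rung. By memorylessness, the other clocks have fresh exponential residual times. Give the $l$ items that have rung fresh clocks as well. With probability $\Pr(U\le3)$, at least $h$ of these $k-1$ fresh clocks ring within time $3/\theta_k$. At least $h-l$ of them then belong to items that had not rung, so $U\le4$. This proves the claim.

It follows that
$$\mathbf E[U\mathbf 1(U\le4)]\ge\mathbf E[U\mathbf 1(U\le1)]+\tfrac15\Pr(U>1)\ge\tfrac15\,\mathbf E\min(U,1)\ge\frac p5.\tag{13}$$

**Transfer to the design.** Let $i$ be good and $j$ bad. The sets $O_j$ and $[k-1]$ have the same size. Their symmetric difference lies in $B\cup\{k\}$, where all weights belong to $[\theta_k/2,2\theta_k]$. Match the items of the two sets, fixing the common ones, and generate matched clocks from the same unit exponential.

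Matched clocks then differ by a factor of at most four. So the $h$-th smallest clock $Y$ of $O_j$ satisfies $U/4\le\theta_kY\le4U$. By (2) and (13),
$$g_j^h\le\mathbf E[1-e^{-4U}]\le4p,\qquad g_i^h-g_j^h\ge(\theta_i-\theta_j)\,\mathbf E[Ye^{-2\theta_kY}]\ge zp,$$
where $z=\frac{e^{-32}}{20}\cdot\frac{\theta_i-\theta_j}{\theta_k}\le1$. Hence
$$\sqrt{g_i^h}-\sqrt{g_j^h}\ge(\sqrt{4+z}-2)\sqrt p\ge\frac z5\sqrt{\pi/2}.$$
For a large enough universal $C_2$, this implies (12) whenever $\theta_i-\theta_j\ge\epsilon_r'$. $\square$

**Initial phases.** Fix $\eta\in(0,1]$. Let $r_1$ be the first phase $r\ge r_0$ that is $\epsilon_r$-resolving and has $\epsilon_r\le\eta$. Put $r_1=\infty$ if there is none.

Set $\Phi_r=2^rd_rw_r$, with $\Phi_r=0$ for phases that never start. By (11), phase $r$ costs at most $4L\Phi_r/m$. For $r_0\le r<r_1$, Lemma 13 gives
$$\Phi_{r+1}\le\frac23\Phi_r+4C_1^2(n-k)\frac{\mathbf 1(\epsilon_r>\eta)}{\epsilon_r}.$$
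Also $\Phi_1\le2(n-k)$, and $\Phi_{r+1}\le2\Phi_r$ for every $r$. Summing the recursion and using (9), we obtain
$$\text{regret of phases }r\le r_1+1\ \lesssim\ \frac{(n-k)L}{m\eta}.\tag{14}$$
After phase $r_1$, every active item satisfies $|\theta_i-\theta_k|<\eta$.

**Instance-dependent bound.** Take $\eta=\theta_k/2$. Then Lemma 14 applies to every completed phase after $r_1$. So for $r\ge r_1+2$,
$$w_r\le2\epsilon_{r-1}',\qquad d_r\le\#\{j>k:\Gamma_j<\min(\epsilon_{r-1}',\theta_k/2)\},\qquad u_r\epsilon_{r-1}'=\frac{2C_2^2\theta_k^2L}{\pi\epsilon_{r-1}'}.$$
By (11) and (9), these phases cost at most a constant times
$$\frac{\theta_k^2L}{k\pi}\sum_{j>k:\ \Gamma_j<\theta_k/2}\frac1{\Gamma_j}\le2LH_k.$$
Adding (14) proves the instance-dependent bound.

**Remaining claims.** The proof of (14) allows ties, and each round after phase $r_1$ costs at most $2\eta$. Taking $\eta=\sqrt{(n-k)L/(mt)}$ proves the square-root bound. If this value exceeds one, use $R_t^k\le t$ instead.

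Now take $\eta$ to be the smallest positive value of $|\theta_i-\theta_k|$. All rounds after phase $r_1$ then cost nothing, so the regret is $O(L)$ on each fixed instance.

Finally, for $\delta=1/T$, the complement of $\mathcal E$ contributes at most $\min(1,(n-k)/k)$ to the expected regret. Both bounds absorb this term. $\square$
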